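# Feedback Cuts and the Speed of Welfare Optimization with Bit-valued Communications in Sparse Separable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents measures only its own payoff and broadcasts one bit per step over a directed graph. Menon and Baras asked how the interaction graph and the communication graph govern the speed at which such agents can optimize welfare. We study the time to reach a fixed loss per agent, for synchronous agents with exact measurements and unrestricted memory. Degrees and action sets are bounded, a link may depend on the actions at its two ends, and the interaction graph is separable (planar, for example).

Let $f$ be the least number of agents whose removal leaves $\delta N$ interaction edges on no directed cycle. The optimal time is $N/f$, up to a factor $O(\log N\log\log N)$ and a constant factor in the loss. We then give one anonymous algorithm that is told neither graph. If almost all interaction edges can be covered by cycles of length $L$ and congestion $Q$, it needs $(Q+L^{O(1)})N^{o(1)}$ steps. With the same latitude in the loss, this is within $N^{o(1)}$ of optimal when a near-optimal cover has sufficiently short cycles. It is always polynomial in the optimum, up to $N^{o(1)}$.

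## 1 Introduction

Payoff-based control seeks local rules that bring a system to an efficient joint action when no model of the payoffs is available. The standard example is a wind farm. A turbine lowers the output of the turbines in its wake and never sees the loss it causes.

Marden, Young and Pao [2] gave a rule that selects welfare optima in interdependent games. Menon and Baras [1] added one-bit messages and treated interaction and communication as two parts of one directed network. Their algorithm converges in probability if that network is strongly connected at every joint action. They left open how the two graphs affect the speed, and their simulations suggested that a designer should make cycles short.

Later one-bit schemes have finite-time guarantees, either with broadcast to all agents [3] or with tables of bits exchanged over random undirected networks [4]. They sample joint actions uniformly, so their bounds are exponential in $N$. They do not say which networks are fast.

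This paper makes two contributions, under the assumptions of section 2.

1. It determines the optimal learning time, up to logarithms and a constant factor in the loss, by a cut parameter of the two graphs. Short cycles alone do not suffice.
2. It gives one algorithm for all networks. Its time is linear in the congestion of the feedback cycles plus an additive polynomial in their length, up to a factor $N^{o(1)}$.

The second is the harder result. An agent does not know who hears it, and to find out it needs the very feedback routes that are being sought.

Backward communication over one-way links has been studied for automata [5] and for ad hoc networks [6], without comparison to the best congestion of the given network. For *two-way* links, low-congestion cycle covers appear in [9], and the optimal time for many simultaneous messages is characterized in [7]. Also for two-way links, [8] achieves a polynomial of that time, up to $N^{o(1)}$, without knowledge of the graph. That method sends messages back along the links it uses, which is impossible here.

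Our cut formula combines a decoding argument from guessing games [10] with the flow-cut theory of directed cycles [11, 12]. Other borrowed ideas are credited where they occur.

Section 2 gives the model, the algorithm and the main results. Section 3 constructs feedback in an unknown one-way network. Section 4 proves the main results, and section 5 treats examples.

### Notation

Logarithms are to base 2, and $N\ge4$. A *word* is $O(\log N)$ bits. "With high probability" (w.h.p.) means with probability $1-N^{-a}$, where the constant $a$ is as large as needed. Implied constants may depend on $a$ and on the parameters $\Delta,K,\delta,k$ below. Exponents in running times are absolute. We put

$$h=\lceil(\log \Delta N)^{1/3}\rceil,\qquad \beta=2^{h^2}=N^{o(1)}.$$

Thus $\beta^h\ge\Delta N$ and $(\log N)^{O(h)}=\beta^{o(1)}$.

## 2 Problem Statement and Proposed Algorithm

### 2.1 A Finite-horizon Formulation

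#### 2.1.1 Agent Model

Agent $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le K$, and an unknown payoff $u_i(a)\in[0,1]$. As in [1], the aim is to minimize $W=\sum_iu_i$, and moves between actions may be constrained.

**Assumption 1.** An agent may always repeat its action, and may always advance along a fixed cyclic ordering of $\mathcal A_i$.

At each step an agent acts, measures its payoff exactly and broadcasts a bit. Agents have a common clock and private randomness. Memory and computation are unrestricted. The *loss* at step $T$ is $\mathbb E\,W(a_T)-\min W$.

#### 2.1.2 Interaction Model

The *interaction graph* $G_I$ contains $(j,i)$, $j\ne i$, if a change of $a_j$ alone changes $u_i$ at some joint action. At joint action $a$, an agent hears the OR of the bits of its in-neighbors in a directed *communication graph* $G_c(a)$. Let

$$H=G_I\cup\bigcup_aG_c(a).$$

**Assumption 2.** Each agent meets at most $\Delta$ edges of $H$. Whether $(j,i)\in G_c(a)$ depends only on $a_j$ and $a_i$.

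Fix $\delta\in(0,1]$. The upper bounds use one more assumption.

**Assumption 3 (Separability).** Deleting at most $\delta^2N$ edges splits $G_I$ into weak components of at most $k$ agents.

Planar graphs of bounded degree, and finite-range interactions on a lattice, satisfy this with $k$ independent of $N$. The communication graph need not be separable.

**Definition 2.1.** $T^*(\varepsilon)$ is the least $T$ for which some rule has loss at most $\varepsilon N$ at step $T$, for all payoffs with interaction graph $G_I$. The rule may be tailored to the graphs and may differ between agents.

**Definition 2.2.** A set $F$ of agents *severs* an edge if the edge lies on no directed cycle of $H-F$. The *feedback cut* $f(\delta)$ is the least size of a set that severs at least $\delta N$ edges of $G_I$. It is $\infty$ if there is no such set.

**Definition 2.3.** An *$(L,Q)$-cover* of a set of edges assigns to each of them a directed cycle of $H$ containing it. Each cycle has at most $L$ agents. Each agent lies on at most $Q$ of the cycles, counted with multiplicity. We take $L,Q\ge1$.

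### 2.2 The Decentralized Algorithm

All agents run the same program. It receives $N$, the horizon $T$ and the constants $\Delta,K,\delta,k$.

**Start**

*Step 1:* Draw a random name. Use bits and changes of action to broadcast words, and tabulate the own payoff (Lemma 4.1).

*Step 2:* Establish feedback from the head to the tail of interaction edges (Theorem 3).

*Step 3:* Along the edges that have feedback, form groups of at most $k$ agents (Lemma 4.3).

*Step 4:* Optimize within each group (Lemma 4.2), and hold the resulting action.

**Stop**

### 2.3 Convergence Guarantees

**Theorem 1.** *Under Assumptions 1 and 2,*

$$T^*\Big(\frac{\delta}{10\Delta^2}\Big)\ \ge\ \frac{\delta}{2\Delta\log(2K)}\cdot\frac N{f(\delta)}.$$

*If Assumption 3 also holds, then*

$$T^*(6\delta)=O\Big(1+\frac{N}{f(\delta)}\log N\log\log N\Big).$$

Here $N/0=\infty$. Connectivity at every joint action is not needed, since only the union $H$ matters.

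**Theorem 2.** *Let Assumptions 1–3 hold, and let all but $b$ edges of $G_I$ have an $(L,Q)$-cover. The algorithm of section 2.2 has loss at most $2b+7\delta N$ whenever*

$$T\ge C_0\,(Q+L^c)\,2^{c(\log N)^{2/3}}.$$

*Here $c$ is absolute and $C_0$ depends only on $\Delta,K,\delta,k$.*

To compare the theorems, put $t=T^*(\delta/(10\Delta^2))$ and suppose $t<\infty$. Theorem 1 and Lemma 4.4 give a cover with $b\le4\delta N$ and $L,Q=O(t\log N\log\log N)$. So the algorithm always attains loss $15\delta N$ with horizon $t^cN^{o(1)}$. If such a cover can be chosen with $L\le t^{1/c}N^{o(1)}$, then horizon $tN^{o(1)}$ suffices.

## 3 Feedback over One-way Networks

In this section agents have distinct one-word names. In each *round*, an agent broadcasts one word to its out-neighbors in $H$. Separability plays no part.

**Theorem 3.** *Let $H$ have degree at most $\Delta$. Let $D$ be a set of edges, each known to its head, which holds a word for its tail. Suppose that all but $b$ edges of $D$ have an $(L,Q)$-cover. Knowing only $N,\Delta,L,Q$, the agents can deliver all but an expected $2b+N^{-a}$ of the words in $O((Q+L^{O(1)})\beta^{O(1)})$ rounds. The set of edges served is known to their ends and does not depend on the words.*

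The proof starts from single agents and grows ever larger parallel computers inside $H$. Each one supplies the feedback needed to build the next. When growth fails, it exposes a bottleneck that few cycles of the cover need.

### 3.1 Conventions

A quantity is *small* if it is at most $\beta^{O(1)}$, and *moderate* if it is at most $(L\beta)^{O(1)}$. We assume that $N$ is large, since otherwise flooding suffices, and that $L,Q\le\Delta N$. Each subroutine has a time budget fixed in advance. If an event asserted w.h.p. fails, we count every edge as unserved.

Subdivide each edge $(j,i)\in D$ by a vertex, called a *terminal* and simulated by $i$. Call the resulting graph $G$, and double $L$ to allow for the subdivision. A served terminal becomes an ordinary vertex.

Vertices have integer lengths $\lambda(v)$, initially 1. The algorithm will increase lengths and delete edges of $G$. The length of a walk is the sum over its vertices, both ends included, and $d(u,v)$ is the resulting distance. Put

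$$\mathrm{In}_r(v)=\{\text{terminals }u:d(u,v)\le r\},\qquad B_r(v)=\{u\in \mathrm{In}_r(v):d(v,u)\le r\}.$$

A walk is *installed* if each of its vertices stores the name of the walk and the next hop.

**Definition 3.1.** A *machine* is a set of terminals, its *hosts*, labelled by the vertices of a hypercube, with an installed walk for every directed cube edge. The walks have moderately many hops. Together they visit each agent at most $L\beta^{O(1)}$ times.

A *port* is an address at a host, or at a vertex of an installed host-to-host walk, which is called its *channel*. A packet between ports follows one channel, crosses the cube by bit-fixing through a random host, and follows the other channel. We use three standard facts.

- **(F1)** Suppose each of $N^{O(1)}$ packets or floods takes at most $d$ rounds alone, and each agent must send at most $q$ words in all. With random starting delays they all finish in $O((q+d)\log N)$ rounds w.h.p. [14].
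- **(F2)** If each host sends and receives at most $q$ packets, each cube edge carries $O(q+\log N)$ of them w.h.p. This is Valiant's routing; see [15].
- **(F3)** By sorting, a hypercube simulates a shared-memory parallel computer, with a small number of processors and cells per host, at small slowdown [15].

### 3.2 Packing Paths by Forward Waves

A *wave graph* is a digraph with positive integer vertex lengths. Each agent simulates moderately many of its vertices, and each arc stays within an agent or follows an edge of $H$. Certain ports are its *sources*, without in-arcs, and its *sinks*, without out-arcs. The ports, and possibly other vertices, are *single-use*.

Fix a moderate threshold $\ell$. Give a walk $p$ the weight $w(p)=\omega^{\mathrm{length}(p)}$, where $\omega$ is a sufficiently small inverse power of $N$. Put $C=L\beta^{17}$. A *packing* repeats the following iteration.

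1. Drop the vertices that no source reaches within length $\ell$.
2. Each vertex $v$ computes the total weight $\alpha(v)$ of the walks from sources to $v$. Each non-source picks an in-neighbor as its parent, with probability proportional to $\alpha$. Each sink learns its path of parents.
3. Each sink draws an exponential clock whose rate is its value of $\alpha$. The dyadic ranges of clock values are treated in increasing order. In its range, a sink that has not been silenced sends a *report* to the source at its root. A source that receives reports *accepts* the one with the least clock. It floods that report down its tree, which silences the tree.
4. The single-use vertices of accepted paths are *spent* and removed. The accepted paths are charged.

There are two modes of reporting and charging.

- *Full mode.* The report lists the whole path, which is installed if accepted. Each unspent vertex on it, of length $x$, gains length $\lfloor x/C\rfloor$. All these lengths will be at least $C$.
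- *Light mode.* The report has $O(1)$ words and names one uniformly random vertex of the path. If the report is accepted, that vertex gains length 1. Every sink that reports is spent.

The next lemma adapts the implicit form of Luby's algorithm [16] used in [17], with the analysis of [18]. Multiplicative charges come from [19].

**Lemma 3.1.** *After $O(\ell^2\log N)$ iterations the following hold w.h.p.*

1. *Every accepted path had length at most $2\ell$ when accepted.*
2. *Every tree produced $O(\log N)$ reports.*
3. *Every source-to-sink walk of the original wave graph contains a spent vertex or has final length above $\ell$.*

*The packing uses moderately many rounds and moderately many batches of reports.*

*Proof.* Let the wave graph have $\nu=N^{O(1)}$ vertices. At most $(2\nu)^s$ walks have length $s$, and after step 1 we have $\omega^\ell\le\alpha(v)\le1$. Hence walks longer than $2\ell$ carry a negligible fraction of $\alpha(v)$. So do the shorter walks that repeat a vertex: removing a cycle bounds their weight by $\alpha(v)\,2\ell\sum_{s\ge1}(2\nu\omega)^s$.

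Until a vertex repeats, following parents samples a walk in proportion to its weight. So w.h.p. the parents form a forest with root paths of length at most $2\ell$. This proves 1.

It also shows that $2\ell$ steps of the recursion for $\alpha$, in one-word floating point, give negligible relative error. The effect on the law of the iteration is negligible in total variation. Paths are learned by relaying the parent's data.

W.h.p. the clocks lie in $O(\ell\log N)$ fixed dyadic ranges. They are independent of the forest. If the sinks of a tree have total rate $A$, then w.h.p. one rings by time $O(\log N)/A$, and only $O(\log N)$ ring by twice that time. This proves 2.

For 3, give every source-to-sink walk $p$ an independent exponential clock of rate $w(p)$. The earliest walk into a sink is sampled in proportion to weight. It is independent of its ringing time, which has the law of the sink's clock.

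Treat the sinks in order of these times. Follow each sink's earliest walk backwards, assigning parents, until reaching a source or a vertex that already has a parent. Assign all other parents afresh. This reproduces the law of steps 2 and 3. In this coupling, a simple walk that rings before every other walk meeting it is accepted, because no earlier sink has touched any of its vertices.

Let $\bar w(p)$ be the total weight of the walks that meet $p$, including $p$. Let $\Phi=\sum_pw(p)\bar w(p)$. If $p$ meets $p'$, then $p$ rings first among all walks meeting either of them with probability at least $w(p)/(\bar w(p)+\bar w(p'))$. For fixed $p'$ these events are disjoint. So the walks $p'$ that meet a locally earliest walk contribute to $\Phi$, in expectation, at least

$$\sum_{p\text{ meets }p'}\frac{w(p)w(p')\bar w(p')}{\bar w(p)+\bar w(p')}=\frac\Phi2 .$$

In either mode, a walk that meets an accepted path loses at least half its weight with probability at least $1/(2\ell)$. Set $\Phi$ to zero on the negligible events above. Each iteration then multiplies $\mathbb E\Phi$ by at most $1-1/(8\ell)$. Initially $\Phi\le1$, and $\Phi\ge\omega^{2\ell}$ as long as 3 fails. Markov's inequality finishes the proof. ∎

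### 3.3 From Matchings to a Hypercube

We combine the cut-matching game [20, 21] with a directed version of the hierarchy in [22].

**Lemma 3.2.** *Let $|Y|=2^q\le\Delta N$. Suppose that, given any bisection of $Y$, an oracle returns a permutation $\pi$ exchanging the halves. Suppose that at most $|Y|/\beta^2$ of its arcs $(x,\pi x)$ are marked fake and the others real. Then $O(\log^2N)$ calls suffice w.h.p. to embed a hypercube on $|Y|/2$ elements of $Y$. Each cube edge becomes a walk of at most $\beta$ real arcs, and each real arc is used at most $\beta$ times. The computation takes small parallel time, with a small number of processors per element.*

*Proof.* **Mixers.** Permutations $\pi_1,\dots,\pi_t$ of a set $X$ define the doubly stochastic matrix

$$\Pi=\tfrac12(I+\pi_t)\cdots\tfrac12(I+\pi_1).$$

They form a *mixer* if all entries of $\Pi$ lie in $[\frac1{2|X|},\frac3{2|X|}]$.

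To build one, let $p_x$ be row $x$ of the current $\Pi$ minus the uniform vector, and put $\Phi=\sum_x\|p_x\|^2$. Draw a vector $g$ of random signs, put $z_x=\langle p_x,g\rangle$, and bisect at the median of $z$. Any $\pi$ exchanging the halves lowers $\Phi$ by $\frac14\sum_x\|p_x-p_{\pi x}\|^2$.

Since $\sum_xz_x=0$, we have $\sum_x(z_x-z_{\pi x})^2\ge\|z\|^2$. Also $\mathbb E\|z\|^2=\Phi$ and $\mathbb E\|z\|^4\le3\Phi^2$, so $\|z\|^2\ge\Phi/2$ with probability at least $1/12$. W.h.p., $(z_x-z_y)^2\le O(\log N)\|p_x-p_y\|^2$ for all $x,y$. So with constant probability $\Phi$ falls by a fraction $\Omega(1/\log N)$, and $t=O(\log^2N)$ permutations give a mixer w.h.p.

**Shuffles.** Suppose $X$ has a mixer. Let $(A_i)$ and $(A'_i)$ be partitions of $X$ into at most $2\beta$ classes, all of one size. From each $x$ draw $\beta^5$ random walks that run through the mixer twice. Looking only at their endpoints, find a maximal matching from each $A_i$ to $A_i'$ [16], and keep one walk per matched pair. Complete each matching with fake arcs.

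Take subsets of $A_i$ and $A_i'$ of a common size $u\ge|A_i|/\beta^2$. No walk joins them with probability at most $e^{-u\beta^2/4}$. There are at most $|X|^{2u}$ such pairs. So w.h.p. at most a fraction $\beta^{-2}$ of the new arcs are fake.

Given all endpoints, the kept walks are independent. By the bounds on $\Pi$, a walk conditioned to go from $x$ to $y$ has two properties:

- its first half has at most 3 times the unconditioned law from $x$;
- its second half has law at most $3\sum_z\mathbb P_z(\,\cdot\,,\text{ end at }y)$.

Sum over the distinct starts and the distinct ends, and use double stochasticity. Each mixer arc has expected load $O(1)$, and hence load $O(\log N)$ w.h.p.

**Hierarchy.** Split $Y$ repeatedly into $\beta$ equal blocks, reaching singletons within $h$ levels. The last split may have fewer parts. The oracle gives a mixer on $Y$. One shuffle in a block answers a bisection query in all its sub-blocks at once, so every block of size at least 2 obtains a mixer.

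To route a permutation of $Y$, use one shuffle per level to move each token into the sub-block that contains its destination. Route in this way the $q$ permutations that make up the $q$-cube.

Each level has $O(\log^2N)$ shuffles per block. Expanding all routes therefore gives lengths and loads $(\log N)^{O(h)}=\beta^{o(1)}$ at every level. At most $|Y|\beta^{-2+o(1)}\le|Y|/100$ cube edges are *faulty*, meaning that their expansion contains a fake arc.

**Removing faults.** A directed cube edge lies on $|Y|/2$ of the $|Y|^2$ bit-fixing routes. Call $x$ *good* if at most a quarter of the routes from $x$, and at most a quarter of those into $x$, use a faulty edge. At most $|Y|/25$ elements are not good. The counts are computed by a recursion over the $q$ coordinates.

Label $|Y|/2$ good elements by the $(q-1)$-cube. Route each new edge through a uniformly random intermediate element for which both legs are fault-free; at least half the elements qualify. An old edge has expected load at most $2q$, and hence load $O(\log N)$ w.h.p. ∎

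### 3.4 The Process of a Seed

Throughout this subsection, $r\ge L\beta$ and $r_s=20^sr$. We suppose that

$$R=r_{h+2}\le L\beta^{10},\qquad |\mathrm{In}_R(v)|\le n\ \text{ for all }v,\qquad Q\beta^5<n\le\Delta N.\tag{1}$$

Put $\mu_s=\min(\beta^{s+4},nL/Q)$ for $s\ge1$, so that $\mu_h=\mu_{h+1}=nL/Q$. An *$s$-sample* includes each terminal independently with probability $\mu_s/n$. We arrange $Q\ge L$ below.

We use two kinds of full-mode packing. In both, a copy of a vertex $v$ starts with length $C\lambda(v)$, and single-use vertices have length 1. At level $s\le h$ the threshold is $9Cr_s$.

- *Attachment.* Take two copies of $G$. Every host has $\beta^7$ sources leading to its first copy and $\beta^7$ sinks fed by its second copy. For each sampled terminal $y$, with in-neighbor $j$, a single-use vertex leads from the first copy of $j$ to the second copy of $y$. An accepted path *attaches* $y$: it gives $y$ a channel.
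- *Matching.* Take one copy of $G$, with a source at each element of one set of attached terminals and a sink at each element of another.

Each packing works on its own copy of the lengths. Its *penalty* $x(v)$ is the sum, over the copies of $v$, of $\lfloor\text{increase}/C\rfloor$. Lemma 3.1 and the charging rule give four properties.

- **(P1)** Accepted paths have $\lambda$-length at most $18r_s$.
- **(P2)** They visit each agent at most $\gamma=O(C\log N)$ times. Indeed, each visit multiplies a length by at least $1+1/(2C)$.
- **(P3)** If $A$ paths are accepted, then $\sum_vx(v)\le18r_sA/C\le A\beta^{-7}$.
- **(P4)** Each copy of $v$ ends with length at most $2C(\lambda(v)+x(v))$.

Let $\gamma'$ be a large constant times $\gamma\log N$. Put $\theta=C\gamma'$, and let $\kappa$ be a large constant times $\theta$. Let $P$ be a moderate number, fixed in the proof of Lemma 3.3. By increasing $Q$ by a moderate amount at the outset, we arrange that

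$$Q=mPL\quad\text{for an integer } m\ge\theta .$$

A terminal $z$ with $\lambda(z)\le r$ that is chosen as a *seed* runs three phases.

**Growth.** Start with the machine $X_0=\{z\}$. For $s=0,\dots,h-1$:

- Attach an $(s+1)$-sample to $X_s$, at level $s$.
- Let $Y$ be a set of attached terminals whose size is the largest possible power of two.
- Run Lemma 3.2 on the machine $X_s$ by (F3). Answer each query by two matchings at level $s+1$, one in each direction, completed by fake arcs.

By (P2), the result is a machine $X_{s+1}$. It uses none of the walks of $X_s$, so congestion does not accumulate. The process stops if $|Y|<2$ or if there are too many fake arcs.

**Trials.** A *trial* attaches a fresh $h$-sample to $X_h$, at level $h$. A *batch* is $m$ independent trials. Perform two batches.

A vertex is *heavy* if it is a host or lies on at least $\theta$ walks of the first batch. Consider a trial walk that attaches $y$ through the arc $(j,y)$. Its *core* runs from the last heavy vertex at or before $j$ to the first heavy vertex at or after $y$. Create ports as follows.

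- Each walk of the second batch is the channel of four sources at the start of its core, and of four sinks at the end of its core.
- Each heavy vertex has $\gamma'$ further sources and $\gamma'$ further sinks. Unless the vertex is a host, each of these takes as its channel a random first-batch walk through the vertex.

**Runs.** Perform $P$ independent *runs*. A run is an attachment in light mode, with the ports just created. Its sample is the union of $m$ fresh $h$-samples. Copies of $v$ start with length $\kappa\lambda(v)$, and the threshold is $19\kappa r_h$.

The report also names the terminal $y$ and carries its word. The flood that accepts the report passes through $j$ and $y$, so $y$ is served. No description of its path crosses the machine, which is why $Q$ is not multiplied by a power of $L$.

The process *retains* the penalties of the growth phase and of the first $O(\log N)$ trials.

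We need one consequence of Chernoff's bound. If a count lies in $[0,\gamma]$ for each trial, its totals $U,U'$ over two independent batches satisfy

$$U'\le4U+\gamma'\quad\text{w.h.p.}\tag{2}$$

So in any batch independent of the first, a vertex that is not heavy lies on $O(\theta)$ walks. On a core, a heavy vertex is either next to such a vertex or is one of $j,y$. Degrees are bounded, and a terminal lies in $O(\log N)$ samples of a batch. Hence, w.h.p.,

$$\text{every vertex lies on at most }\kappa\text{ cores of such a batch.}\tag{3}$$

**Lemma 3.3.** *W.h.p. the process involves only vertices $u$ with $d(z,u)\le R$, and takes $Q\beta^{O(1)}$ plus moderately many rounds. Its retained penalties total $O(h\log^2N)\,\beta^{-7}nL/Q$.*

*Proof.* By (P1) and induction, $X_s\subseteq B_{r_s}(z)$. Ports are within $19r_h$ of $z$ in both directions, and paths accepted in runs have $\lambda$-length at most $38r_h$. This gives the first claim. An $s$-sample has at most $2\mu_s$ elements in $\mathrm{In}_R(z)$ w.h.p., so (P3) gives the last claim.

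The growth phase takes moderate time. So does a single trial, including the creation of its ports. By (3), a vertex has $O(\kappa)$ ports. A run therefore consists of moderately many *steps*, each being one round and one batch of reports. None of these bounds depends on $m$ or $P$. Choose $P$ to exceed both the time of a trial and the number of steps of a run. The trials then take at most $2mP\le2Q$ rounds.

During a whole run, a port sends or receives $O(\log N)$ reports. A first-batch walk has at most $C$ vertices, so it is the channel of at most $2C\gamma'/\theta=2$ ports in expectation. Thus every trial walk is the channel of $O(\log N)$ ports w.h.p., and every host handles $m\beta^{O(1)}$ reports. By (P2), (F2) and Definition 3.1, the reports of one run put a load of at most $\Lambda=mL\beta^{O(1)}$ on each agent w.h.p.

Stagger the runs. Divide time into $2P$ slots, start run number $\iota$ in slot $\iota$, and perform one step of each active run per slot.

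Given the ports, the runs are independent and identically distributed. In any slot they are at different steps. Count the load of a run as zero on the negligible event that it exceeds $\Lambda$. An agent's load in a slot is then a sum of independent terms in $[0,\Lambda]$. Its mean is at most the mean total load of one run, hence at most $\Lambda$. So the load is $O(\Lambda\log N)$ w.h.p.

By (F1), a slot takes $O(\Lambda\log^2N)$ plus moderately many rounds. Finally, $P\Lambda=Q\beta^{O(1)}$. ∎

Define

$$\Psi(v)=\sum_{s=0}^{h+2}|B_{r_s}(v)|\le(h+3)n.$$

**Lemma 3.4.** *Suppose that $|B_r(v)|\ge n/\beta$ and $z\in B_r(v)$. Add the retained penalties to $\lambda$ and discard the served terminals. W.h.p., $\Psi(v)$ falls by at least $n/\beta^4$.*

*Proof.* A terminal is *bad* for a penalty if adding that penalty expels it from one of the balls in $\Psi(v)$. A penalty is *harmless* if fewer than $n/\beta^4$ terminals are bad for it. If some retained penalty is not harmless, the conclusion holds.

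**Samples.** W.h.p. an $s$-sample has the following properties:

- (a) it has at most $2\mu_s$ elements in $\mathrm{In}_R(v)$, and at least $\mu_s/(2\beta)$ in $B_r(v)$;
- (b) for every harmless penalty of total at most $\mu_s/\beta^5$, it has at most $6\mu_s/\beta^4$ bad elements.

For a fixed penalty, (b) fails with probability at most $2^{-6\mu_s/\beta^4}$. Penalties are nonnegative integer vectors, so there are $N^{O(\mu_s/\beta^5)}$ to consider, and $\mu_s\ge\beta^5$. This union bound follows [23].

**Growth.** Suppose the penalties of this phase are harmless. We show that $|X_s|\ge\mu_s/(16\beta)$ for $1\le s\le h$. By (P1), $X_s\subseteq B_{r_s}(v)$.

Consider the attachment to $X_s$. Some host is not bad and keeps an unspent source and an unspent sink:

- If $s=0$, at most $2\beta^5$ paths are accepted. The penalty is zero by (P3), and $z$ has ports left.
- If $s\ge1$, then (P3) lets us apply (b) to the sample containing $X_s$. At most $6\mu_s/\beta^4$ hosts are bad, and at most $4\mu_s/\beta^6$ run out of ports.

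Let $y\ne v$ be a sampled element of $B_r(v)$ that is not bad. Go from that host to $y$ through $v$, and back through $v$. By (P4), this walk has final length at most $8Cr_s+3$, which is below the threshold. By Lemma 3.1, $y$ was attached. So at least $\mu_{s+1}/(4\beta)$ terminals are attached, and $|Y|\ge\mu_{s+1}/(8\beta)$.

In a matching, the two sides have equally many unmatched elements. If each side had an unmatched element that is not bad, the walk between them through $v$ would contradict Lemma 3.1. So a query produces at most $12\mu_{s+1}/\beta^4\le|Y|/\beta^2$ fake arcs. Lemma 3.2 gives $X_{s+1}$ of the claimed size.

**Trials.** Condition on $X_h$. If a trial's penalty is harmless with probability at most $1/2$, then w.h.p. a retained penalty is not harmless. Otherwise, the argument for attachments shows that a trial accepts at least $\mu_h/(4\beta)$ paths with probability at least $1/3$.

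**Runs.** Fix a run. For the analysis only, perform a third batch on the $m$ samples of this run. W.h.p. it yields $\Omega(m\mu_h/(\beta\log N))$ cores with distinct terminals. Apply (2), given the first batch, to the number of cores that start or end at each vertex. It shows that these cores can be assigned distinct sources and distinct sinks.

They are then paths in the wave graph of the run, of initial length at most $18\kappa r_h+3$. By Lemma 3.1, each ends up with a spent vertex or gains more than $\kappa$ in length.

Suppose the run accepts $A$ paths. It spends $O(A\log N)$ vertices, each on at most one of our paths. It adds total length at most $A$, so by (3) at most $A$ of our paths gain more than $\kappa$. Hence $A=\Omega(m\mu_h/(\beta\log^2N))$.

W.h.p. each terminal is sampled in $O(\log N)$ runs. Since $Pm\mu_h=n$, the runs serve $\Omega(n/(\beta\log^3N))\ge n/\beta^4$ distinct terminals. All of them lie in $B_{57r_h}(v)\subseteq B_R(v)$. ∎

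### 3.5 Thinning the Graph

The processes shrink the two-way balls $B_r$. The next lemma turns this into a bound on the one-way balls $\mathrm{In}_\rho$. It uses exponential clustering [24] and a halving argument like that of [25].

**Lemma 3.5.** *Let $\rho\ge2L$ be moderate, and let $r=\rho\lceil c_0\log N\rceil$ for a large constant $c_0$. Suppose $|B_r(v)|\le M$ for all $v$, where $M\ge1$. In moderate time the agents can delete edges so that $|\mathrm{In}_\rho(v)|\le11M$ for all $v$ w.h.p. A given cycle of length at most $2L$ through a terminal loses an edge with probability $O(L\log N/\rho)$.*

*Proof.* Repeat the following $O(\log N)$ times. Each terminal $u$ draws a standard exponential variable $\xi_u$. Each vertex $v$ takes as its label the $u\in\mathrm{In}_r(v)$ that minimizes $\xi_ue^{d(u,v)/\rho}$, or a blank if there is none. A forward dynamic program over lengths up to $r$ computes the labels. Delete the edges whose ends have different labels.

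Fix $v$, and put $w_u=e^{-d(u,v)/\rho}$ and $Z=\sum_uw_u$, summing over terminals. The minimizer over all terminals has law $w_u/Z$. If $Z\ge1/e$, then w.h.p. it lies in $\mathrm{In}_r(v)$ and is the label.

Every vertex of the given cycle has $Z\ge1/e$. Distances from a terminal to two vertices of the cycle differ by at most $2L$. So all its labels agree if, at one of its vertices, the minimum wins by a factor $e^{4L/\rho}$. This happens with probability at least $e^{-4L/\rho}$.

Now suppose $Z\ge4M$, and let $Z'$ be its value after one repetition. If $u$ still reaches $v$, then $u$ has the same label $u'$ as $v$, and so $d(u',u)\le r$. We also have

$$\mathbf 1[d(u',u)\le r]+\mathbf 1[d(u,u')\le r]\le1+\mathbf 1[u'\in B_r(u)].$$

Allowing $Z/8$ for the negligible event, we obtain

$$\mathbb EZ'\le\frac1Z\sum_{u,u'}w_uw_{u'}\mathbf 1[d(u',u)\le r]+\frac Z8\le\frac{Z+M}2+\frac Z8\le\frac34Z .$$

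As $Z$ never increases, w.h.p. $Z<4M$ at the end. Then $|\mathrm{In}_\rho(v)|\le eZ\le11M$. ∎

### 3.6 Proof of Theorem 3

We describe one *pass*. Put

$$n_j=\Delta N(11/\beta)^j,\qquad R_j=L\beta\big(20^{h+2}\lceil c_0\log N\rceil\big)^{2h-j}\le L\beta^{10}.$$

Stage $j=0,1,\dots$ begins with $|\mathrm{In}_{R_j}(v)|\le n_j$ for all $v$. It is performed if $n_j>Q\beta^5$. So there are at most $2h$ stages, and (1) holds with $n=n_j$ and $R=R_j$.

A stage has $(h+4)\beta^4$ *epochs*. In an epoch, each terminal becomes a seed with probability $\Theta(\beta\log N/n)$. All the processes run, and their retained penalties are then added to $\lambda$. By (1) and Lemma 3.3, w.h.p. an agent takes part in $O(\beta\log N)$ processes. They can therefore run together at small slowdown.

W.h.p. every ball $B_r(v)$ of size at least $n/\beta$ contains a seed. By Lemma 3.4, $\Psi(v)$ then falls by $n/\beta^4$. Balls never grow, so after the last epoch $|B_r(v)|<n/\beta$ for all $v$. Lemma 3.5, with $\rho=R_{j+1}$, prepares the next stage.

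After the last stage, every remaining terminal floods its word to distance $2L$. A vertex $v$ forwards a flood once, after a delay of $\lambda(v)$. Each vertex takes part in at most $Q\beta^5$ floods, so (F1) applies. Tails then acknowledge the words they have received.

A covered terminal is served unless its cycle loses an edge or grows longer than $2L$. By Lemma 3.3, the expected sum of all penalties is at most

$$2h\,(h+4)\beta^4\cdot O\Big(\frac{|D|\beta\log N}n\Big)\cdot O(h\log^2N)\frac{nL}{Q\beta^7}\le\frac{|D|L}{Q\beta}.$$

A vertex lies on at most $Q$ cycles. So in expectation at most $|D|/\beta$ cycles gain more than $L$ in length. While its terminal is unserved and its length is at most $2L$, a cycle loses an edge with total probability $O(h\log N/\beta)$.

A pass therefore leaves at most $b+|D|/2$ edges unserved in expectation. Repeat it $O(\log N)$ times on the unserved edges. The total number of epochs is small, which gives the time bound. No decision depends on the words. ∎

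## 4 Analysis of the Algorithm

### 4.1 Signaling and Local Optimization

**Lemma 4.1.** *Let Assumptions 1 and 2 hold.*

1. *With a tailored rule, $O(1)$ steps let every agent send a bit to its out-neighbors in $H$ and tabulate its payoff.*
2. *Without knowledge of the graphs, $O(\log^2N)$ steps implement a round of section 3, and $O(\log^3N)$ steps tabulate the payoffs, w.h.p.*

*Proof.* In a *frame*, each agent moves to a base action and holds it silently for one step. Windows of $K$ steps follow. To *beep* in a window, an agent transmits 1 while going once around its actions. All other agents stay silent at their base actions. A listener *detects* a window if its payoff changes or it hears a 1.

For each edge $(j,i)$ of $H$, some base actions of $i$ and its in-neighbors make $i$ detect a lone beep of $j$.

For 1, use $O(\Delta^2)$ colors so that each closed in-neighborhood has distinct colors. Run a frame for each sending color and each assignment of action indices to colors. The silent steps display the whole table of $u_i$.

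For 2, note that within a frame, detection is a fixed Boolean function of which in-neighbors beep. Encode a $w$-bit word $z$ as $(z,\varphi(z))$, where $\varphi(z)$ has $\Delta w+2^\Delta+1$ bits. Choose $\varphi$ so that any coordinatewise Boolean combination of $\Delta$ codewords that is itself a codeword equals one of them. A random $\varphi$ fails for a given tuple and function with probability at most $2^{-\Delta w-2^\Delta-1}$, so a suitable $\varphi$ exists.

In each frame, choose the base actions uniformly at random. Each agent speaks with probability $1/2$ and beeps the codeword of its name and message. Listeners accept only codewords, so they never accept a false word. Each edge succeeds with constant probability, and $O(\log N)$ frames suffice.

Finally, agents announce and then play random actions $O(\log N)$ times. W.h.p. each sees every local profile. It thus learns its table and its in-neighbors in $G_I$. ∎

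An *exchange* sends a message in both directions along every served interaction edge.

**Lemma 4.2.** *Take disjoint groups of at most $k$ agents, each connected by served edges. Call an agent interior if it belongs to a group that contains all its in-neighbors in $G_I$. Then $O(1)$ exchanges achieve loss at most $\delta N$ plus the number of agents that are not interior.*

*Proof.* Interior agents round their tables down to multiples of $\delta$ and send them to a group leader. The leader minimizes their sum over the group's actions and announces the result. The rounded interior sum at the resulting profile is at most its value at an optimum of $W$, and hence at most $\min W$. Rounding costs at most $\delta N$. Every other agent costs at most 1. ∎

The next construction is in the spirit of [26].

**Lemma 4.3.** *Under Assumption 3, $O(1)$ exchanges form such groups without knowledge of the graphs. The expected number of agents that are not interior is at most $4\delta N$ plus the number of unserved edges.*

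*Proof.* Work in the graph of served edges, ignoring directions. Each agent picks one of a large constant number of turns. It abstains if another agent within distance $2k$ picks the same turn. In expectation at most $\delta N$ agents abstain.

At its turn, an ungrouped agent looks for a connected set $S$ of at most $k$ ungrouped agents that contains it and has at most $\delta|S|$ edges to other ungrouped agents. If it finds one, $S$ becomes a group. At most $\delta N$ served edges leave groups.

Consider an agent that tried and was never grouped. Take its component, at its turn, among the ungrouped agents after removing the edges of Assumption 3. This set $S$ meets more than $\delta|S|$ of the removed edges. Such sets are nested or disjoint, and the maximal ones count each removed edge at most twice. So together they contain at most $2\delta N$ agents. ∎

### 4.2 Proof of Theorem 1

**Lower bound.** Let $F$ sever at least $\delta N$ interaction edges, with $|F|=f(\delta)$. Let $J$ be the set of their tails, so that $|J|\ge\delta N/\Delta$. For each $j\in J$ choose one severed edge $(j,i(j))$ and an independent fair bit $\sigma_j$. Fix nonconstant maps $\chi_j:\mathcal A_j\to\{0,1\}$ for all agents.

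Build the payoffs edge by edge.

- A chosen edge contributes $\frac1\Delta\mathbf 1[\chi_j(a_j)\ne\sigma_j]$ to $u_{i(j)}$.
- Any other edge $(j,i)$ of $G_I$ contributes $\eta\chi_j(a_j)$ to $u_i$, where $\eta>0$ is tiny.

These payoffs have interaction graph $G_I$, and $\min W\le\eta\Delta N$.

Fix the random bits of the rule. Let $Z$ record the actions and bits of $F$ up to step $T$. It has entropy at most $|F|T\log(2K)$. Let $\hat\sigma_j$ be the value of $\chi_j$ at the action of $j$ at step $T$.

Order $J$ by putting $J\cap F$ first. Order the rest by a topological ordering of the strong components of $H-F$. We claim that $\hat\sigma_j$ is determined by $Z$ and the earlier bits $\sigma_{j'}$.

This is clear for $j\in F$. Otherwise, given $Z$, agent $j$ is affected by $\sigma_{j'}$ only if $i(j')$ reaches $j$ in $H-F$. The edge $(j',i(j'))$ is severed. So either $j'\in F$, or the component of $j'$ strictly precedes that of $i(j')$. In both cases $j'$ precedes $j$.

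Let $p$ be the average of $\mathbb P(\hat\sigma_j\ne\sigma_j)$ over $J$, and let $h_2$ be the binary entropy. The chain rule, Fano's inequality and concavity give

$$|J|-|F|T\log(2K)\le \mathrm{Ent}(\sigma\mid Z)\le|J|\,h_2(p).$$

If $T$ is below the stated bound, then $h_2(p)\ge1/2$, so $p>0.11$. The loss, averaged over $\sigma$ and the random bits, is at least $0.11\,\delta N/\Delta^2-\eta\Delta N$. For tiny $\eta$ this exceeds $\delta N/(10\Delta^2)$.

**Upper bound.** We use the following decomposition.

**Theorem 4 ([13], Theorem 2.1).** *Take a digraph on $n$ vertices with polynomially bounded positive integer edge lengths, and a bound $B\ge1$. There is a random edge set with two properties. Any two vertices that remain strongly connected after its removal were within distance $B$ of each other in both directions. An edge of length $x$ is removed with probability $O((x/B)\log n\log\log n)$.*

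**Lemma 4.4.** *If $f=f(\delta)>0$, then all but $4\delta N$ edges of $G_I$ have an $(L,Q)$-cover with $L,Q=O(1+(N/f)\log N\log\log N)$.*

*Proof.* If $f=\infty$, then $G_I$ has fewer than $\delta N$ edges. Otherwise $f\le N$. Let $E$ be the edge set of $G_I$, and let $Q_0$ be a large constant times $(N/f)\log N\log\log N$.

Maximize the total fractional assignment of cycles to edges of $E$, with at most one unit per edge and load at most $Q_0$ per agent. By duality the value is

$$\min_{0\le y\le1}\ Q_0\sum_vy_v+\sum_{e\in E}(1-d_y(e))^+ ,$$

where $d_y(e)$ is the least $y$-weight of a cycle through $e$. An optimal $y$ has $\sum_vy_v\le\Delta N/Q_0$.

Split each agent $v$ into an edge $v^-v^+$ of length $\lceil My_v\rceil+1$, where $M$ is a large constant times $N^3$. Give the edges of $H$ length 1. Apply Theorem 4 with $B=\delta M/\Delta$. The expected number of removed edges is less than $f$.

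For some outcome, then, the set $F$ of agents at their tails has $|F|<f$. So $F$ severs fewer than $\delta N$ edges of $E$. For any other edge $e=(j,i)$, the vertices $i^-$ and $j^+$ remain strongly connected, and hence $d_y(e)\le\delta/\Delta$. The value is thus at least $|E|-2\delta N$.

Round the assignment independently for each edge. By the Markov and Chernoff bounds, with positive probability at most $3\delta N$ edges are uncovered and all loads are at most $6Q_0$. At most $\delta N$ of the chosen cycles are longer than $6Q_0/\delta$. Discard them. ∎

Packets on edge-simple paths of length $O(L)$ and congestion $Q$ can be scheduled in $O(L+Q)$ steps [14]. Apply this to the return paths of a cover in the split graph, and use Lemma 4.1(1). A tailored rule then performs a one-bit exchange in $O(L+Q)$ steps.

Take as groups the components of the covered edges, after removing the edges of Assumption 3. Names are unnecessary, so all messages have $O(1)$ bits. By Lemma 4.2,

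$$\text{an }(L,Q)\text{-cover missing }b\text{ edges gives loss at most }b+2\delta N\text{ in }O(L+Q)\text{ steps.}\tag{4}$$

Lemma 4.4 completes the proof. ∎

### 4.3 Proof of Theorem 2

Given $T$, the agents take the largest $Q'$ for which the algorithm fits into $T$ steps with parameters $Q'$ and $L'=\lfloor (Q')^{1/c}\rfloor$, both capped at $\Delta N$. If $c$ and $C_0$ are large enough, every $(L,Q)$-cover as in the theorem is an $(L',Q')$-cover.

The random names are distinct w.h.p., and Lemma 4.1(2) implements the rounds of section 3. Apply Theorem 3 with $D$ the edge set of $G_I$. Running it again with the same random bits serves the same edges, which provides the $O(1)$ exchanges needed.

The loss is at most the sum of four terms:

- $2b+\delta N$ for unserved edges;
- $4\delta N$ from Lemma 4.3;
- $\delta N$ from Lemma 4.2;
- $\delta N$ for failures of naming or signaling.

Their total is $2b+7\delta N$. ∎

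## 5 Examples and Conclusions

**The ring experiment of [1].** Here $G_I$ is the ring $i\to i+1$, and the links are $i\to i-q$, modulo $N$. Let $g$ be the length of a shortest cycle that contains an interaction edge. The rotations of this cycle form a $(g,g)$-cover, so (4) gives time $O(g)$.

Conversely, use the payoffs of section 4.2 with every edge chosen. Before step $g$, the action of $j$ is independent of $\sigma_j$. Hence $T^*(\varepsilon)=\Theta(g)$ for every fixed $\varepsilon\in(0,1/8)$. For optimal rules on these networks, the short-cycle heuristic is exact up to constants.

**Wind farms.** Suppose that $G_I$ is acyclic with at least $\delta N$ edges, and that only $r$ agents have outgoing links. These agents sever every interaction edge. So $T^*(\delta/(10\Delta^2))=\Omega(N/r)$, wherever the links are placed. A network that is minimal for connectivity can therefore be slow for every algorithm.

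This bound is attained on a square grid whose wakes point right and down. Tile it by $s\times s$ squares, and link the last corner of each tile to the first. Then $r=N/s^2$, and all but $2N/s$ edges have a $(2s,2s^2)$-cover. By (4), $T^*(\varepsilon)=\Theta(s^2)$ for small fixed $\varepsilon$ and $s\ge4/\varepsilon$. The cycles have length only $O(s)$, so here congestion sets the speed.

The lower bound applies to every rule in the model, including that of [1]. The upper bounds use much more memory than a mood variable, and their constants are large. They give a fixed loss per agent, not the exact optimum.

Three questions remain open:

- Can the term $L^c$ in Theorem 2 be made linear in $L$? One algorithm would then be within $N^{o(1)}$ of optimal on all the networks considered here.
- What replaces Theorem 1 when the interaction graph is not separable?
- How much of this speed is available to agents with bounded memory?
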